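\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Quantized Decentralized Convex Optimization at the Cost of One Average: A Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits the $n$ nodes of a connected network must exchange to minimize a sum of convex functions on $\R^p$ to accuracy $\eps$. For general convex functions, the known high-accuracy protocols use cutting planes and spend at least on the order of $p^2\log(1/\eps)$ bits per node. We show that a small random shift and tilt of the local functions removes a factor of $p$, and we find the exact leading constant. For arbitrary closed convex functions and any fixed $\zeta>0$, our Quantized Dithered Newton (QDN) method solves the perturbed problem with $(1+\zeta)\,2(n-1)p\log_2(1/\eps)$ bits in total, plus an additive term that does not depend on $\eps$. This term is polynomial in $n$, $p$, the norm of the solution, and the reciprocals of the perturbation size and the failure probability. No smoothness or strong convexity is assumed, and private constraints are allowed. Conversely, for every choice of the functions, every protocol needs $2(n-1)p\log_2(1/\eps)-O(1)$ bits to find a primal--dual solution. To first order, the smoothed communication complexity of convex optimization therefore equals that of computing one average.
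\end{abstract}

\section{Introduction}

Many tasks in networked control, estimation and learning ask $n$ agents to minimize $\sum_{i=1}^n f_i(x)$ over $x\in\R^p$, where only agent $i$ knows $f_i$. The links carry finitely many bits, so all messages must be quantized. Reisizadeh, Mokhtari, Hassani and Pedarsani \cite{qdgd} showed that quantization need not prevent exact convergence. For smooth and strongly convex functions, their QDGD method has mean squared error close to $T^{-1/2}$ after $T$ iterations; see also \cite{dimix}. They closed by asking for the minimum number of bits needed for a target convergence rate, for simple quantizers that approach this minimum, and for methods that do without strong convexity.

Under smoothness and strong convexity, adaptive quantization gives linear convergence \cite{magnusson,kovalev,michelusi}. The bit counts of these methods grow with the condition number $\kappa$ and the inverse spectral gap. Curvature information reduces the dependence on $\kappa$ when the functions have more regularity. For example, the quantized Newton method of \cite{alimisis} uses $O(np^2\log(p\kappa)\log(1/\eps))$ bits locally if the Hessians are Lipschitz, and \cite{islamov} obtains condition-free local rates with messages of $O(p)$ numbers by learning the Hessian. For general convex functions, high accuracy is reached by cutting-plane protocols \cite{tl,ghadiri}, which exchange on the order of $p\log(1/\eps)$ vectors of length $p$. A quadratic dependence on $p$ is necessary in the worst case for bit-wise first-order oracles \cite{basu}. In contrast, the lower bounds of \cite{tl,ak} are of order $np\log(1/\eps)$ and come from quadratic instances, which amount to averaging.

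The goal of this paper is to decide whether this gap between convex optimization and averaging survives a small perturbation of the data. We use the framework of smoothed analysis \cite{st}. An adversary chooses arbitrary convex functions, and each function is then shifted and tilted by Gaussian vectors of standard deviation $\sigma$.

Our main result, Theorem~\ref{thm:upper}, is that the gap disappears, including the constant factor. We give a method that uses only local proximal steps, linear algebra and uniform scalar quantizers. Up to a failure probability $\delta$, it solves perturbed problems having a solution of norm at most $D$ with
\begin{equation}\label{eq:intro}
(1+\zeta)\,2(n-1)\,p\,\log_2\frac1\eps+\Big(\frac{npD}{\sigma\delta}\Big)^{O(1/\zeta)}
\end{equation}
bits, for any $\zeta\in(0,1]$. The bound is uniform over all closed convex functions and all connected graphs. Its leading term is the cost of passing one vector of precision $\eps$ up and down a spanning tree. Theorem~\ref{thm:lower} shows that this term is necessary for every choice of the functions. Together they answer the questions of \cite{qdgd} in the smoothed, high-accuracy setting. We do not improve the worst-case bounds, and the exponent in \eqref{eq:intro} is large.

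Several ingredients have a history. Shifts and tilts are standard perturbations in the study of generic optimality conditions \cite{dil}, and the smoothed iteration complexity of continuous optimization is studied in \cite{cc}. Newton steps on a splitting residual appear in \cite{awk,supermann}. Monotone maps are differentiable almost everywhere, which is proved through their resolvents \cite{minty,mignot}. That fact gives no bound at a finite accuracy. We need a quantitative form in the spirit of \cite{dorronsoro,hn}, but at the solution of a random problem and with constants polynomial in the dimension. This is the content of Lemmas~\ref{lem:cond} and~\ref{lem:flat}. Finally, the count $2(n-1)$ is familiar from all-reduce. Zhou and Sun \cite{zs} derive it for reduce-then-broadcast schemes and give a weaker cut-set bound for arbitrary codes, and the optimality of tree-based schedules is studied in \cite{dualcoll,collective}. Our lower bound covers arbitrary interactive protocols and arbitrary convex functions.

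\medskip\noindent\textbf{Notation.} Logarithms and entropies are in base two. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $s_{\min}$ is the smallest singular value. We put $N=np$ and write $z=[z_1;\dots;z_n]\in\R^N$ and $\bar z=\frac1n\sum_i z_i$. The orthogonal projection $\Pi$ maps $z$ to $[\bar z;\dots;\bar z]$, and $\sR=I-2\Pi$ is the associated reflection. A map $h$ is \emph{firmly nonexpansive} if $\|h(u)-h(v)\|^2\le\ip{h(u)-h(v)}{u-v}$. Equivalently, $2h-I$ is $1$-Lipschitz, and then so are $h$ and $I-h$. The letter $g$ denotes a standard Gaussian vector in $\R^N$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\medskip\noindent\textbf{Paper Organization.} Section~\ref{sec:problem} sets up the model and Section~\ref{sec:alg} describes the method. Section~\ref{sec:conv} proves the upper bound. Section~\ref{sec:cost} gives the lower bound and the optimal communication cost, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

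\section{Problem Formulation}\label{sec:problem}

There are $n\ge2$ nodes on a connected undirected graph, with a spanning tree fixed in advance. Given functions $f_i:\R^p\to\R\cup\{+\infty\}$ and vectors $\theta_i=(a_i,b_i)\in\R^{2p}$, node $i$ holds
\[
f_i^\theta(x)=f_i(x-a_i)+\ip{b_i}{x},
\]
and the network has to solve
\begin{equation}\label{eq:main}
\min_{x\in\R^p}\ \sum_{i=1}^n f_i^\theta(x).
\end{equation}
Infinite values encode private constraints. A \emph{solution} is a pair $(x^*,y^*)\in\R^p\times\R^N$ such that
\begin{equation}\label{eq:kkt}
y_i^*\in\partial f_i^\theta(x^*)\ \text{ for all } i,\qquad \sum_{i=1}^n y_i^*=0 .
\end{equation}
Thus $x^*$ minimizes \eqref{eq:main} and $y^*$ certifies it. Each node outputs a pair $(x_i,y_i)$. The outputs form an \emph{$\eps$-solution} if some solution satisfies $\|x_i-x^*\|\le\eps$ and $\|y_i-y_i^*\|\le\eps$ for all $i$.

A \emph{protocol} runs for a bounded number of rounds. In each round, each node sends each neighbor a binary word that depends on the sender's input, its random seed and the words it has received. The word belongs to a prefix-free code that the receiver can determine from what it has seen. This code may consist of the empty word alone, so links may idle, but silence conveys nothing. The cost is the total length of all words. Local computations use exact real arithmetic.

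It is convenient to turn \eqref{eq:kkt} into an equation. Let $P_i=(I+\partial f_i^\theta)^{-1}$ be the proximal map of node $i$. For closed proper convex functions it is defined everywhere and is firmly nonexpansive \cite{bc}. Define the residual $\rho:\R^N\to\R^N$ by
\begin{equation}\label{eq:res}
\rho_i(z)=P_i(z_i)-\bar z .
\end{equation}
Then $\rho(z)=0$ if and only if $x^*=\bar z$ and $y_i^*=z_i-\bar z$ satisfy \eqref{eq:kkt}. Every solution arises in this way, from $z_i=x^*+y_i^*$. If $z$ is within $\eps$ of a zero of $\rho$, then $(\bar z,\,z_i-\bar z)_{i=1}^n$ is an $\eps$-solution.

\section{QDN Algorithm}\label{sec:alg}

The method takes parameters $\sigma\in(0,1]$, $D\ge1$, $\delta\in(0,1/4]$ and an integer $K\ge\log\Lambda$, where
\begin{equation}\label{eq:par}
\Lambda=\Big(\frac{10ND}{\sigma\delta}\Big)^3,\qquad Q=2^K,\qquad r_k=\sigma Q^{-kQ}\quad(k\ge0).
\end{equation}
We will often use that $Q\ge\Lambda\ge(40N)^3$. Node $i$ stores $z_i$, and all nodes know $\bar z$ exactly, so node $i$ can evaluate $\rho_i(z)$ by itself. Epoch $k$ reduces the distance to the solution from $r_k$ to $r_{k+1}$.

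A \emph{tree sum} of integer vectors adds them along the spanning tree toward a root and sends the total back. It uses each tree edge once in each direction. The method has a slow subroutine that is always safe and a fast one that usually works.

\medskip\noindent\textbf{The subroutine} \textsc{Halve}$(r)$ repeats the following step $\lceil3\Lambda^2\rceil$ times. Node $i$ clips the entries of $\rho_i(z)$ to $[-r,r]$ and rounds them to multiples of $r/(8N\Lambda^2)$, which gives $\hat\rho_i$. After a tree sum of these vectors, the nodes set
\[
z\leftarrow z-\sR\hat\rho,\qquad \bar z\leftarrow\bar z+\tfrac1n\textstyle\sum_i\hat\rho_i .
\]
This is a quantized Douglas--Rachford step \cite{lm}.

\medskip\noindent\textbf{The subroutine} \textsc{Newton}$(\tau)$ uses $p\times p$ matrices $A_1,\dots,A_n$ that are known to all nodes and satisfy
\begin{equation}\label{eq:test}
\|\hat J\|\le4,\qquad s_{\min}(\hat J)\ge\frac1{2\Lambda},\qquad\text{where }\ \hat J=\mathrm{diag}(A_1,\dots,A_n)-\Pi .
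\end{equation}
Put $V=-\hat J^{-1}$ and $\Delta=\tau/(2QN^2)$. The subroutine has three stages.

\emph{1) Dithered query.} Node $i$ draws a fresh private Gaussian vector $g_i$. It lets $\hat\rho_i$ be the projection of
\begin{equation}\label{eq:query}
P_i(z_i+\tau g_i)-\tau A_ig_i-\bar z
\end{equation}
onto the ball of radius $5\tau$ about the origin.

\emph{2) Linear solve.} For a directed tree edge $i\to j$, let $U$ be the set of nodes on the side of $i$, and let $\mathcal V_{i\to j}$ be the range of the block $V_{U^c,U}$. All nodes compute the same orthonormal basis of this space. Once node $i$ has heard from its other tree neighbors $l$, it forms
\begin{equation}\label{eq:msg}
V_{U^c,i}\,\hat\rho_i+\sum_{l\ne j}(m_{l\to i})_{U^c}\ \in\ \mathcal V_{i\to j}.
\end{equation}
It rounds the coordinates of this vector in the common basis to multiples of $\Delta$ and sends them to $j$. The rounded vector is $m_{i\to j}$. One pass toward the root and one pass back produce all messages. Node $i$ then rounds $V_{ii}\hat\rho_i+\sum_l(m_{l\to i})_i$ to a vector $d_i\in\Delta\mathbb Z^p$ and sets $z_i\leftarrow z_i+d_i$.

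\emph{3) Update of the average.} The nodes compute a tree sum of the vectors $d_i/\Delta$ modulo $13N^2$. Node $i$ takes the representative nearest to $n(A_id_i+\hat\rho_i)/\Delta$ as the value of $\sum_jd_j/\Delta$ and updates $\bar z$.

Algorithm~\ref{alg:qdn} combines the two subroutines.

\begin{algorithm}[t]
\caption{QDN at node $i$}\label{alg:qdn}
\begin{algorithmic}[1]
\Require $\sigma,D,\delta,K$ and the accuracy $\eps$. Let $\bar k\ge0$ be the least integer with $r_{\bar k+1}\le\eps$.
\State Set $z_i=\bar z=0$ and run \textsc{Halve}$(D2^{-j})$ for $j=0,\dots,\lceil\log(D/r_1)\rceil-1$
\For{$k=1,\dots,\bar k$}
\State Save $(z_i,\bar z)$, draw a fresh $g_i$, and put $\tilde z_i=z_i+r_kg_i$
\State Form the matrix with columns $\big(P_i(\tilde z_i+r_ke_l)-P_i(\tilde z_i)\big)/r_k$, $l=1,\dots,p$
\State Round its entries to multiples of $Q^{-5}$ to get $A_i$, and send $A_i$ to all nodes along the tree
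\State If \eqref{eq:test} holds, run \textsc{Newton}$(r_kQ^{-j})$ for $j=0,\dots,Q+1$
\State Check by a tree sum whether $\|\rho_l(z)\|\le r_{k+1}Q^{-2}$ at every node $l$
\If{\eqref{eq:test} or this check is violated} \Comment{the epoch \emph{fails}}
\State Restore $(z_i,\bar z)$ and run \textsc{Halve}$(r_k2^{-j})$ for $j=0,\dots,KQ-1$
\EndIf
\EndFor
\State \Return $x_i=\bar z$ and $y_i=z_i-\bar z$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The nodes access their functions only through $P_i$ and need not know $\theta_i$. We will control the nonlinearity of $\rho$ in mean square, which says nothing about its value at any prescribed query point. The dither in \eqref{eq:query} is what makes a mean-square bound usable.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

The analysis rests on the following two assumptions.

\begin{assumption}\label{as:f}
Each $f_i$ is closed, proper and convex.
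\end{assumption}

\begin{assumption}\label{as:theta}
The vectors $a_1,\dots,a_n,b_1,\dots,b_n$ are independent with law $\mathcal N(0,\sigma^2I_p)$, where $\sigma\in(0,1]$.
\end{assumption}

In this generality the problem may have no solution. We let $\cS$ be the event that $\rho$ has a zero of norm at most $D$.

\begin{example}
Suppose that all $f_i$ are convex and $L$-Lipschitz, except that node $1$ also imposes $\|x\|\le1$. A solution then always exists. It satisfies $\|x^*\|\le1+\|a_1\|$, $\|y_i^*\|\le L+\|b_i\|$ for $i\ge2$, and $y_1^*=-\sum_{i\ge2}y_i^*$. Hence $\bP(\cS)\ge1-\delta$ for some $D=O(n(1+L+\sqrt{N/\delta}))$.
\end{example}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C\ge1$ such that the following holds under Assumptions~\ref{as:f} and~\ref{as:theta}. Let $\eps\in(0,1)$, and let $D,\delta,\Lambda,K$ be as in Section~\ref{sec:alg}. Outside an event of probability at most $\delta$, whenever $\cS$ occurs, Algorithm~\ref{alg:qdn} returns an $\eps$-solution after exchanging at most
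\begin{equation}\label{eq:upper}
2(n-1)\,p\,\Big(1+\frac{C\log\Lambda}{K}\Big)\log\frac1\eps+C\,2^{68K}
\end{equation}
bits. In that case it uses $O(\frac nK\log\frac1\eps+2^{68K})$ rounds and $O(\frac1K\log\frac1\eps+2^{68K})$ proximal evaluations per node.
\end{theorem}

The choice $K=\lceil(C/\zeta)\log\Lambda\rceil$ gives \eqref{eq:intro}. The parameter $K$ governs a trade-off. A Newton step gains $K$ bits of accuracy and sends $K+O(\log\Lambda)$ bits per coordinate, so a large $K$ wastes fewer bits. It also needs a more accurate linear model, so more epochs fail. All message lengths are common knowledge, and the nodes can therefore enforce \eqref{eq:upper} as a hard budget.

\subsection{Proof of Theorem~\ref{thm:upper}}

We first move the randomness to the right-hand side of a fixed equation. Let $P^0:\R^N\to\R^N$ stack the proximal maps of the unperturbed functions. Then $P_i(z_i)=a_i+P^0_i(z_i-a_i-b_i)$. Put
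\[
w=z-a-b,\qquad G(w)=\sR P^0(w)+\Pi w,\qquad c=-(I-\Pi)a-\Pi b .
\]
Substituting in \eqref{eq:res} gives
\begin{equation}\label{eq:G}
\rho(z)=\sR\big(G(w)-c\big),\qquad c\sim\mathcal N(0,\sigma^2I_N).
\end{equation}
The map $G$ does not depend on $\theta$. It is firmly nonexpansive because $2G-I=\sR(2P^0-I)$. In particular, $\rho$ is $1$-Lipschitz and its zero set is closed and convex. When this set is nonempty, we let $z^*$ be its point of least norm and put $w^*=z^*-a-b$.

Let $\lambda=1/\Lambda$, $F=G+\lambda I$ and $\Phi=F^{-1}$. We use Minty's theorem \cite{minty,bc}: if $\mathcal A$ is maximal monotone, then $\lambda(\mathcal A+\lambda I)^{-1}$ is defined everywhere and is firmly nonexpansive. Thus $\Phi$ is $\Lambda$-Lipschitz on $\R^N$. The map $F$ is $2$-Lipschitz and satisfies $\|F(w)-F(w')\|^2\le2\ip{F(w)-F(w')}{w-w'}$, that is,
\begin{equation}\label{eq:strong}
\ip{\Phi(u)-\Phi(u')}{u-u'}\ge\tfrac12\|u-u'\|^2 .
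\end{equation}

The first lemma says that the perturbed problem is well conditioned, and that its solution is a typical value of the Lipschitz map $\Phi$.

\begin{lemma}\label{lem:cond}
There is an event $\cE\subseteq\cS$, determined by $\theta$, with $\bP(\cS\setminus\cE)\le\delta/2$ and the following properties.
\begin{enumerate}
\item[(i)] On $\cE$, every $z$ with $\|z-z^*\|\le D$ satisfies $\|z-z^*\|\le\Lambda\|\rho(z)\|$.
\item[(ii)] Every Borel function $\psi\ge0$ satisfies $\E[\mathbf 1_{\cE}\,\psi(w^*)]\le2\,\E[\psi(\Phi(\sigma g))]$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:cond}. \end{proof}

Next we measure how far $G$ is from linear on the scales of epoch $k$. Write $R_{w,J}(\xi)=G(w+\xi)-G(w)-J\xi$ and $\tau_j=r_kQ^{-j}$, and define
\begin{equation}\label{eq:alpha}
\alpha_k(w)^2=\min_{J,\nu}\bigg\{\frac{\|R_{w,J}(r_k\nu)\|^2}{r_k^2}+\sum_{j=0}^{Q+1}\frac{\E\|R_{w,J}(\tau_jg)\|^2}{\tau_j^2}\bigg\}.
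\end{equation}
The minimum is over the compact set of pairs with $\|J\|\le3$, $\|\nu\|=1$ and $\|J\nu\|=s_{\min}(J)$. The function $\alpha_k$ is continuous. The second lemma shows that it is small for most $k$, whatever the functions $f_i$ are.

\begin{lemma}\label{lem:flat}
For every $\bar k\ge0$,
\[
\sum_{k=1}^{\bar k}\E\big[\alpha_k(\Phi(\sigma g))\big]\le Q^4\,\bar k^{3/4}+\bar k\,e^{-Q/4}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:flat}. \end{proof}

The last two lemmas concern the algorithm.

\begin{lemma}\label{lem:sub}
(i) \textsc{Halve}$(r)$ uses $O(Q^3)$ bits, rounds and proximal evaluations. On $\cE$, if $\|z-z^*\|\le r\le D$ before the call, then $\|z-z^*\|\le r/2$ after it.

(ii) Under \eqref{eq:test}, \textsc{Newton}$(\tau)$ uses at most $2(n-1)p\,(K+O(\log\Lambda))$ bits and $O(n)$ rounds. It updates $\bar z$ correctly, and $\|d+\hat J^{-1}\hat\rho\|\le\tau/(2Q)$.
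\end{lemma}
\begin{proof} See Appendix~\ref{app:sub}. \end{proof}

\begin{lemma}\label{lem:epoch}
On $\cE$, epoch $k$ starts with $\|z-z^*\|\le r_k$ and ends with $\|z-z^*\|\le r_{k+1}$. Given $\theta\in\cE$, it fails with probability at most $Q^7\alpha_k(w^*)+2Qe^{-Q}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:epoch}. \end{proof}

We can now prove the theorem. On $\cE$, Lemmas~\ref{lem:sub} and~\ref{lem:epoch} show that the final iterate is within $r_{\bar k+1}\le\eps$ of $z^*$, so the output is an $\eps$-solution. It remains to count bits. Note that $\bar kKQ\le\log(1/\eps)$.

Leaving aside the calls to \textsc{Halve}, an epoch consists of at most $Q+2$ Newton steps, the exchange of the matrices, and the final check. The last two cost $O(N^2K)$ bits. Since $N/Q\le1/K$, the total is at most
\[
2(n-1)p\,KQ\,\big(1+O(\log\Lambda/K)\big).
\]
Summing over the epochs gives the first term of \eqref{eq:upper}.

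The initialization and each failed epoch make $O(KQ)$ calls to \textsc{Halve}, which cost $O(Q^5)$ bits. Let $Z$ be the number of failed epochs. By Lemmas~\ref{lem:epoch}, \ref{lem:cond}(ii) and~\ref{lem:flat},
\[
\E[\mathbf 1_\cE Z]\le2Q^{11}\bar k^{3/4}+4Q^7\bar k\,e^{-Q/4}.
\]
Since $2/\delta\le Q$, Markov's inequality shows that $\mathbf 1_\cE Z$ is at most $Q$ times this bound, except with probability $\delta/2$. The failed epochs then cost
\[
O\big(Q^{17}\bar k^{3/4}+Q^{13}e^{-Q/4}\,\bar k\big)=O(Q^{68}+\bar k)
\]
bits, by Young's inequality. The term $O(\bar k)$ is absorbed in the first term of \eqref{eq:upper}. Rounds and proximal evaluations are counted in the same way: apart from \textsc{Halve}, an epoch has $O(nQ)$ rounds and $O(Q)$ evaluations per node. Together with $\bP(\cS\setminus\cE)\le\delta/2$, this proves Theorem~\ref{thm:upper}. \hfill$\square$

\subsection{Extension to monotone operators}

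Convexity enters only through the firm nonexpansiveness of the proximal maps. In particular, no Jacobian is assumed to be symmetric. Theorem~\ref{thm:upper} and the results of the next section therefore hold, with the same proofs, for inclusions
\[
0\in\sum_{i=1}^n\big(\mathcal A_i(x-a_i)+b_i\big)
\]
with arbitrary maximal monotone operators $\mathcal A_i$. Here $P_i$ is the resolvent of the $i$th term. This covers convex--concave saddle-point problems and monotone variational inequalities.

\section{Optimal Communication Cost for a Target Accuracy}\label{sec:cost}

We now show that the leading term of \eqref{eq:upper} cannot be reduced for any choice of the functions. The protocol may be designed for the given $f_1,\dots,f_n$, node $i$ may be told $\theta_i$, and the nodes may share randomness that is independent of $\theta$.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:f} and~\ref{as:theta} hold. If a protocol on any graph exchanges at most $B$ bits and returns an $\eps$-solution with probability $q>0$, then
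\begin{equation}\label{eq:lower}
B\ge2(n-1)\,p\,\log\frac\sigma\eps-5np\log(2n+1)-3n\log\frac1q .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The factor $2(n-1)$ has two sources. The nodes must agree on $x^*$, and they must produce multipliers that sum to zero. Each task costs $n-1$ vectors, and the proof shows that coding cannot merge the two costs.

\begin{remark}
If the functions are $L$-smooth, as in \cite{qdgd}, node $i$ can compute $y_i=\nabla f_i^\theta(x_i)$ by itself. Then \eqref{eq:lower} also applies to protocols that return only $x_i$, with $\eps$ replaced by $\eps\max\{1,L\}$.
\end{remark}

Define the smoothed complexity $B^*(\eps)$ as the least budget of a protocol for which, for all functions satisfying Assumption~\ref{as:f}, the probability that $\cS$ occurs but no $\eps$-solution is returned is at most $\delta$.

\begin{corollary}\label{cor:minimax}
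Fix $n,p,\sigma,\delta$ and $D\ge\max\{1,2\sigma\sqrt N\}$. On every connected graph, as $\eps\to0$,
\[
-O(1)\ \le\ B^*(\eps)-2(n-1)\,p\,\log\frac1\eps\ \le\ O\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big),
\]
where the constants depend only on the fixed parameters.
\end{corollary}
\begin{proof}
For the upper bound, take $K=\lfloor\frac1{100}\log\log\frac1\eps\rfloor$ in Theorem~\ref{thm:upper}. For the lower bound, take $f_i(x)=\frac12\|x\|^2$. Then $G(w)=w/2$, so $z^*=2c+a+b=\sR(b-a)$ and $\E\|z^*\|^2=2N\sigma^2$. Hence $\bP(\cS)\ge1/2$, and Theorem~\ref{thm:lower} applies with $q\ge1/4$.
\end{proof}

The threshold is sharp, and it does not depend on the perturbation being Gaussian.

\begin{corollary}\label{cor:density}
There is a family of protocols, depending only on the graph, $p$ and $\eps$, that uses $(2(n-1)p+o(1))\log(1/\eps)$ bits and has the following property. For all functions satisfying Assumption~\ref{as:f} and every law of $\theta$ with a density, the probability that a solution exists but no $\eps$-solution is returned tends to zero as $\eps\to0$. For the same functions and laws, and any fixed $\zeta>0$, every family of protocols with at most $(1-\zeta)\,2(n-1)p\log(1/\eps)$ bits returns an $\eps$-solution with probability tending to zero.
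\end{corollary}
\begin{proof}
Run QDN with $K$ as above, $\sigma=1$ and $D=1/\delta=K$, so that $\log\Lambda=o(K)$. For standard Gaussian $\theta$, the two claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In each claim, the conditional probability given $\theta$ is a $[0,1]$-valued function that tends to zero in Gaussian measure. It therefore tends to zero in mean under every law with a density.
\end{proof}

In the language of convergence rates, suppose that the target is an error of $\varrho^T$ after $T$ rounds, with $\varrho\in(0,1)$. By Corollary~\ref{cor:density}, the network must send on average
\[
2(n-1)\,p\,\log(1/\varrho)+o(1)
\]
bits per round, and this is enough. The protocol fits into $T$ rounds for large $T$, because Theorem~\ref{thm:upper} bounds its number of rounds by $o(T)$. Neither a condition number nor a spectral gap appears in this formula.

\section{Conclusion}\label{sec:concl}

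We determined the leading term of the smoothed communication complexity of decentralized convex optimization. After a random shift and tilt, every solvable convex problem costs $2(n-1)p$ bits per bit of accuracy, and proximal steps with scalar quantizers attain this cost.

The additive term in \eqref{eq:intro} is a polynomial of high degree, which we have not optimized, and we make no claim about performance at moderate accuracy. It would be interesting to know whether this term can be reduced to $np^2$ times logarithmic factors, as for a linear system. Nonconvex objectives and networks that change over time also remain open.

\appendices

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Put $m=\Lambda^{1/3}=10ND/(\sigma\delta)$, $\bar D=6D\sqrt{N/\delta}$ and $s=\lambda\bar D/\sigma$. Then $s\le0.6/m^2$. Let
\[
\cE_0=\cS\cap\{\|\theta\|^2\le8N\sigma^2/\delta\}.
\]
Markov's inequality gives $\bP(\cS\setminus\cE_0)\le\delta/4$. On $\cE_0$ we have $\|c\|\le\|\theta\|\le\sigma m$ and $\|a+b\|\le4\sqrt{N/\delta}$. Hence $\|z-z^*\|\le D$ implies $\|w\|\le\bar D$. Put $u^*=F(w^*)=c+\lambda w^*$.

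\emph{Step 1: the law of $u^*$.} The map $\chi=I-\lambda\Phi$ is $1$-Lipschitz, and $\chi(u^*)=c$. On $\cE_0$ the point $u^*$ lies in
\[
\Omega=\{u:\ \|\Phi(u)\|\le\bar D,\ \|\chi(u)\|\le\sigma m\}.
\]
Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_N)$. For $u\in\Omega$ we have $\|u-\chi(u)\|\le s\sigma$, so
\[
\varphi(\chi(u))\le e^{sm+s^2/2}\varphi(u)\le2\varphi(u).
\]
The area formula for Lipschitz maps \cite{eg} and the bound $|\det\chi'|\le1$ give, for Borel $\psi\ge0$,
\begin{equation}\label{eq:area}
\E[\mathbf 1_{\cE_0}\psi(u^*)]\le\int\varphi(c)\sum_{u\in\Omega:\,\chi(u)=c}\psi(u)\,dc
=\int_\Omega\varphi(\chi(u))\,\psi(u)\,|\det\chi'(u)|\,du\le2\,\E\psi(\sigma g).
\end{equation}
Since $w^*=\Phi(u^*)$, this proves (ii) for any $\cE\subseteq\cE_0$.

\emph{Step 2: coordinate directions.} Let $\mathcal C$ be the normal cone operator of the ball $\{\|w\|\le\bar D\}$. The sum $G+\mathcal C$ is maximal monotone, since $G$ is monotone and continuous on $\R^N$ \cite{bc}. Hence $h=\lambda(G+\mathcal C+\lambda I)^{-1}$ is firmly nonexpansive. It satisfies $\|h\|\le s\sigma$, and $h(F(w))=\lambda w$ whenever $\|w\|\le\bar D$.

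Put $\beta=1/(36N)$. Call $u$ \emph{bad} if
\[
\ip{h(u+te_l)-h(u)}{te_l}>\beta t^2
\]
for some $t\in\R$ and some coordinate vector $e_l$ of $\R^N$. On each line parallel to $e_l$, the $l$th coordinate of $h$ is continuous and nondecreasing, with total increase at most $2s\sigma$. By the one-dimensional maximal inequality (the rising sun lemma, applied on both sides), the points of the line at which some difference quotient exceeds $\beta$ have measure at most $4s\sigma/\beta$. A one-dimensional Gaussian density of variance $\sigma^2$ is at most $1/(2\sigma)$. Summing over $l$ gives
\[
\bP(\sigma g\text{ is bad})\le2Ns/\beta=72N^2s .
\]
Let $\cE=\cE_0\cap\{u^*\text{ is not bad}\}$. By \eqref{eq:area}, $\bP(\cE_0\setminus\cE)\le144N^2s\le\delta^2\le\delta/4$.

\emph{Step 3: all directions.} Work on $\cE$. Fix $v\ne0$ and put $\Delta_v=h(u^*+v)-h(u^*)$. Choose a coordinate $l$ and a number $t$ with $|t|=2\sqrt N\|v\|$ such that $\ip{\Delta_v}{te_l}\ge2\|v\|\|\Delta_v\|$. Put $\Delta_t=h(u^*+te_l)-h(u^*)$. Firm nonexpansiveness gives $\|\Delta_t\|^2\le\ip{\Delta_t}{te_l}\le\beta t^2$. Monotonicity gives $\ip{\Delta_v-\Delta_t}{v-te_l}\ge0$, and therefore
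\[
2\|v\|\|\Delta_v\|\le\|v\|\|\Delta_v\|+\sqrt\beta\,|t|\,\|v\|+\beta t^2 .
\]
Thus $\|\Delta_v\|\le(\frac13+\frac19)\|v\|\le\frac12\|v\|$. For $\|w\|\le\bar D$, take $v=F(w)-u^*$. We get
\[
\lambda\|w-w^*\|\le\tfrac12\|G(w)-c\|+\tfrac\lambda2\|w-w^*\|,
\]
which is (i) by \eqref{eq:G}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

From $\E e^{\|g\|^2/4}=2^{N/2}$ and $Q\ge(40N)^3$ we obtain the tail bound
\begin{equation}\label{eq:tail}
\E\big[(1+16\|g\|^2)\,\mathbf 1\{\|g\|>Q\}\big]\le e^{-Q}.
\end{equation}

Let $(W_t)$ be a standard Brownian motion in $\R^N$, independent of $g$. Put $u=W_{\sigma^2}$, $w=\Phi(u)$ and $U_k=W_{\sigma^2-r_k^2}$. Define the smooth maps $\Phi_k(x)=\E\Phi(x+r_kg)$. The Jacobian $\Phi'$ exists almost everywhere by Rademacher's theorem, and
\[
M_k=\Phi_k'(U_k)=\E[\Phi'(u)\mid U_0,\dots,U_k]
\]
is a martingale. It satisfies $\|M_k\|\le\Lambda$ and, by \eqref{eq:strong}, $\|M_k^{-1}\|\le2$. Let $\beta_k^2=\E\|M_{k+2}-M_{k-1}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Martingale increments are orthogonal, so
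\begin{equation}\label{eq:energy}
\sum_{k\ge1}\beta_k^2\le3N\Lambda^2\le Q^3 .
\end{equation}

Fix $k\ge1$. Put $M=M_{k-1}$ and $J=M^{-1}-\lambda I$, so that $\|J\|\le3$. Let $\tau$ be one of the scales $\tau_0,\dots,\tau_{Q+1}$ in \eqref{eq:alpha}. Let $\xi$ be any function of $(U_{k-1},g)$ with $\|\xi\|\le Q\tau$, and put $v=M^{-1}\xi$. Then $\|v\|\le2Q\tau\le r_{k-1}/2$. Since $F(w)=u$,
\[
R_{w,J}(\xi)=F(w+\xi)-u-v=F(w+Mv)-F(\Phi(u+v)).
\]
As $F$ is $2$-Lipschitz, this transfers the question from $G$ to $\Phi$:
\begin{equation}\label{eq:transfer}
\|R_{w,J}(\xi)\|\le2\,\|\Phi(u+v)-\Phi(u)-Mv\| .
\end{equation}

Given $(U_0,\dots,U_{k+2},g)$, the mean of $\Phi(u+v)$ is $\Phi_{k+2}(U_{k+2}+v)$. Its mean squared deviation from that value is at most $\E\|\Phi(u+v)-\Phi(U_{k+2}+v)\|^2\le\Lambda^2Nr_{k+2}^2$. The same holds with $v=0$. So the vector on the right of \eqref{eq:transfer} differs, by at most $2\Lambda\sqrt N\,r_{k+2}$ in $L^2$, from
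\[
\Gamma=\int_0^1\big(\Phi_{k+2}'(U_{k+2}+tv)-M\big)\,v\,dt .
\]

Given $(U_{k-1},g)$, the vector $U_{k+2}$ is Gaussian with covariance $(r_{k-1}^2-r_{k+2}^2)I$. The likelihood ratio of its shift by $tv$ has second moment $\exp\big(t^2\|v\|^2/(r_{k-1}^2-r_{k+2}^2)\big)\le4$. By the Cauchy--Schwarz inequality,
\[
\E\|\Phi_{k+2}'(U_{k+2}+tv)-M\|\le2\beta_k .
\]
The norm in this expectation is at most $2\Lambda$, so its second moment is at most $4\Lambda\beta_k$. Hence $\E\|\Gamma\|^2\le16Q^3\beta_k\tau^2$. Since $r_{k+2}/\tau\le Q^{1-Q}$, inequality \eqref{eq:transfer} yields
\begin{equation}\label{eq:onescale}
\tau^{-2}\,\E\|R_{w,J}(\xi)\|^2\le128\,Q^3\beta_k+32\,Q^{5-2Q}.
\end{equation}

We use the pair $(J,\nu)$ in \eqref{eq:alpha}, where $\nu$ is a measurably chosen unit vector with $\|J\nu\|=s_{\min}(J)$. Apply \eqref{eq:onescale} to $\xi=r_k\nu$ and to $\xi=\tau_jg\,\mathbf 1\{\|g\|\le Q\}$. On $\{\|g\|>Q\}$ use $\|R_{w,J}(\tau_jg)\|\le4\tau_j\|g\|$ and \eqref{eq:tail}. This gives
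\[
\E\,\alpha_k(w)^2\le(Q+3)\big(128Q^3\beta_k+32Q^{5-2Q}+e^{-Q}\big)\le Q^5\beta_k+e^{-Q/2}.
\]
Thus $\E\alpha_k(w)\le Q^{5/2}\beta_k^{1/2}+e^{-Q/4}$. By H\"older's inequality and \eqref{eq:energy}, $\sum_{k\le\bar k}\beta_k^{1/2}\le Q^{3/4}\bar k^{3/4}$, and the lemma follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

(i) Each of the $O(\Lambda^2)$ steps uses $O(N\log\Lambda)$ bits, $O(n)$ rounds and one proximal evaluation per node. These totals are $O(Q^3)$. Suppose that $\|z-z^*\|\le r$. Then $\|\rho(z)\|\le r$, so no clipping occurs. By \eqref{eq:G}, the firm nonexpansiveness of $G$, and Lemma~\ref{lem:cond}(i),
\[
\|z-\sR\rho(z)-z^*\|^2\le\|z-z^*\|^2-\|\rho(z)\|^2\le(1-\Lambda^{-2})\|z-z^*\|^2 .
\]
A step therefore multiplies the distance by at most $1-1/(2\Lambda^2)$ and adds a rounding error of at most $r/(8\Lambda^2)$. The distance stays at most $r$, and at the end it is at most $(e^{-3/2}+\frac14)r\le r/2$.

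(ii) We first show that $\dim\mathcal V_{i\to j}\le p$. This is a case of the nullity theorem \cite{fm}, and the proof is short. The vectors $x\in\R^N$ that are supported on $U$ and satisfy $\Pi x=0$ form a space of dimension $(|U|-1)p$. For such $x$, the vector $\hat Jx$ is supported on $U$, and so is $V\hat Jx=-x$. Since $\hat J$ is invertible, the kernel of $V_{U^c,U}$ has dimension at least $(|U|-1)p$. The rank of this block is therefore at most $p$.

The vector \eqref{eq:msg} lies in $\mathcal V_{i\to j}$. Indeed, if $U'\subset U$ is the side of $l$ for the edge $l\to i$, then $(m_{l\to i})_{U^c}$ is in the range of $V_{U^c,U'}$. The sets $U'$ and $\{i\}$ partition $U$, and each rounding adds an error of at most $\sqrt p\,\Delta$. By induction on $|U|$,
\[
\|m_{i\to j}-V_{U^c,U}\,\hat\rho_U\|\le|U|\sqrt p\,\Delta .
\]
With $d^\circ=V\hat\rho$, it follows that $\|d_i-d_i^\circ\|\le n\sqrt p\,\Delta$ and $\|d-d^\circ\|\le N^2\Delta=\tau/(2Q)$.

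Each message has norm at most $10\Lambda\sqrt n\,\tau+\tau$. It therefore consists of at most $p$ integers of magnitude $O(Q\Lambda N^3)$, each taking $K+O(\log\Lambda)$ bits. There are $2(n-1)$ messages.

Finally, $\hat Jd^\circ=-\hat\rho$ says that $\frac1n\sum_jd_j^\circ=A_id_i^\circ+\hat\rho_i$ for every $i$. Since $\|A_i\|\le\|\hat J\|+1\le5$,
\[
\Big\|\sum_jd_j-n(A_id_i+\hat\rho_i)\Big\|\le6n^2\sqrt p\,\Delta\le6N^2\Delta .
\]
The residue modulo $13N^2$ thus identifies $\sum_jd_j/\Delta$ at every node, as in modular quantization with side information \cite{davies}. This stage costs $O(N\log N)$ bits. \hfill$\square$

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Fix $\theta\in\cE$. By Lemma~\ref{lem:sub}(i), the initialization ends with $\|z-z^*\|\le r_1$. Suppose that epoch $k$ starts with $\|z-z^*\|\le r_k$. If it fails, the $KQ$ calls to \textsc{Halve} end with $\|z-z^*\|\le r_{k+1}$.

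Suppose that it does not fail. By Lemma~\ref{lem:sub}(ii), a Newton step at scale $\tau$ moves $z$ by at most $10\Lambda\sqrt n\,\tau+\tau\le Q^2\tau$. The final point is therefore within $(1+2Q^2)r_k\le D$ of $z^*$. The check and Lemma~\ref{lem:cond}(i) then give $\|z-z^*\|\le\Lambda\sqrt n\,r_{k+1}Q^{-2}\le r_{k+1}$. This proves the first claim.

For the second claim, write $\alpha=\alpha_k(w^*)$ and $\eta=Q^{-5}$. We may assume that $\alpha\le\eta$, since otherwise the stated bound exceeds one. Let $(J_0,\nu)$ attain the minimum in \eqref{eq:alpha}, and put
\[
J=\sR J_0,\qquad R(z)=\rho(z)-J(z-z^*)=\sR\,R_{w^*,J_0}(z-z^*).
\]
Lemma~\ref{lem:cond}(i), applied at $z^*+r_k\nu$, shows that
\begin{equation}\label{eq:smin}
s_{\min}(J)=\|J\nu\|\ge1/\Lambda-\alpha .
\end{equation}

Let $\tau$ be a scale of the epoch, and let $x$ be a fixed point with $\|x-z^*\|\le2\tau$. The likelihood ratio of $x+\tau g$ with respect to $z^*+\tau g$ has second moment at most $e^4$. The Cauchy--Schwarz and Markov inequalities give
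\begin{equation}\label{eq:good}
\bP\big(\|R(x+\tau g)\|>\eta\tau\big)\le e^2\alpha/\eta .
\end{equation}

The \emph{queries} of the epoch are the point $\tilde z$ and the $N$ points $\tilde z+r_ke$, where $e$ is a coordinate vector of $\R^N$, all at scale $r_k$, followed by the points $z+\tau g$ of the Newton steps. There are at most $2Q$ of them. Call a query at scale $\tau$ \emph{good} if $\|R\|\le\eta\tau$ there and, in a Newton step, also $\|g\|\le Q$. We show that the epoch succeeds if all queries are good.

Before rounding, the column of $\hat J$ for the coordinate vector $e$ is $(\rho(\tilde z+r_ke)-\rho(\tilde z))/r_k$. If the first $N+1$ queries are good, this column is within $2\eta$ of $Je$. Including the rounding,
\[
\|\hat J-J\|\le2\sqrt N\eta+p\eta\le Q\eta/4 .
\]
Together with $\|J\|\le3$ and \eqref{eq:smin}, this implies \eqref{eq:test}.

Now consider a Newton step that starts with $\|z-z^*\|\le\tau$ and whose query $z'=z+\tau g$ is good. The vectors \eqref{eq:query} stack to
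\[
\rho(z')-\tau\hat Jg=\hat J(z-z^*)+\omega,\qquad \omega=R(z')+(J-\hat J)(z'-z^*).
\]
Here $\|\omega\|\le\eta\tau+\frac14Q\eta(1+Q)\tau\le Q^{-3}\tau$. The stacked vector has norm at most $5\tau$, so the projection leaves it unchanged. By Lemma~\ref{lem:sub}(ii), the new iterate satisfies
\[
\|z+d-z^*\|\le\|\hat J^{-1}\omega\|+\frac\tau{2Q}\le\frac{2\Lambda\tau}{Q^3}+\frac\tau{2Q}\le\frac\tau Q .
\]
After $Q+2$ such steps, $\|\rho(z)\|\le\|z-z^*\|\le r_{k+1}Q^{-2}$, and the check is passed.

This induction also shows that, as long as all earlier queries are good, the next query is centered within $2\tau$ of $z^*$. Its Gaussian vector is independent of its center. By \eqref{eq:good}, \eqref{eq:tail} and a union bound over the first query that is not good, the epoch fails with probability at most
\[
2Q\,(e^2\alpha/\eta+e^{-Q})\le Q^7\alpha+2Qe^{-Q}.
\]
This completes the proof. \hfill$\square$

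\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the random seeds so that the success probability is at least $q$. We may then assume that the protocol is deterministic and that its success event $A$ has probability exactly $q$. Following the change-of-measure method of \cite{tw}, we compute all entropies under $\bP_A=\bP(\cdot\mid A)$. Put
\[
\gamma=\mathrm{KL}(\bP_A\|\bP)=\log\frac1q,\qquad \ell=p\log\frac\sigma\eps,\qquad \mu=p\log(2n+1).
\]
Let $S=\lfloor x_1/\eps\rfloor$ and $Y_i=\lfloor y_i/\eps\rfloor$, entrywise, and let $Y=(Y_1,\dots,Y_n)$. Let $T=(T_1,T_2,\dots)$ list the words sent in all rounds on all directed links, in chronological order. It takes finitely many values.

\emph{Step 1: the outputs have large entropy.} On the event $\cE$ of Lemma~\ref{lem:cond}, the point $z^*$ is isolated in the convex zero set of $\rho$, so it is the only zero. Letting $\delta\to0$ and $D\to\infty$ shows that almost surely there is at most one solution. By \eqref{eq:G}, $w^*$ is then a function of $c$. Moreover,
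\[
z^*=w^*-c+c',\qquad c'=\Pi a+(I-\Pi)b,
\]
and $c'\sim\mathcal N(0,\sigma^2I_N)$ is independent of $c$. On the event that a solution exists, $z^*$ therefore has density at most $(2\pi\sigma^2)^{-N/2}$, and $x^*=\bar z^*$ has density at most $(2\pi\sigma^2/n)^{-p/2}$.

On $A$, the value of $S$ confines each entry of $x^*$ to an interval of length $3\eps$. The value of $(S,Y)$ confines each entry of $z^*$ to an interval of length $6\eps$. Under $\bP_A$, each value of $S$ thus has probability at most $(2\sqrt n\,\eps/\sigma)^p/q$, and each value of $(S,Y)$ has probability at most $(3\eps/\sigma)^N/q$. Hence
\begin{equation}\label{eq:ent}
H(S)\ge\ell-\mu-\gamma,\qquad H(S,Y)\ge n\ell-n\mu-\gamma .
\end{equation}

\emph{Step 2: the transcript nearly determines the outputs.} The inputs that produce a given transcript form a product set, so $\bP(\cdot\mid T=t)$ is a product measure. Mutual information is at most the divergence from any product measure. Writing $\theta_{-i}$ for the inputs of the nodes other than $i$, the chain rule for divergence gives
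\[
I(\theta_i;\theta_{-i}\mid T)\le\sum_t\bP_A(T=t)\,\mathrm{KL}\big(\bP_A(\cdot\mid t)\,\|\,\bP(\cdot\mid t)\big)\le\gamma .
\]
The variable $Y_i$ is a function of $(T,\theta_i)$. Since $\|\sum_jy_j\|\le n\eps$ on $A$, it takes at most $2^\mu$ values given $(T,\theta_{-i})$. Therefore
\[
H(Y_i\mid T)=H(Y_i\mid T,\theta_{-i})+I(Y_i;\theta_{-i}\mid T)\le\mu+\gamma .
\]
Likewise, $\|x_1-x_j\|\le2\eps$ on $A$, so $S$ takes at most $5^p\le2^\mu$ values given the output of any node, and $H(S\mid T)\le\mu+\gamma$. In particular, all these entropies are finite. With \eqref{eq:ent},
\begin{equation}\label{eq:T}
I(T;S)\ge\ell-2\mu-2\gamma,\qquad H(T)\ge n\ell-(2n+1)\mu-(n+2)\gamma .
\end{equation}

Divergence from a product measure is superadditive over the factors. Applying this to $\bP_A(\cdot\mid T)$ and $\bP$ gives $\sum_iI(T;\theta_i)\le I(T;\theta)+\gamma=H(T)+\gamma$. Equivalently,
\begin{equation}\label{eq:super}
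\sum_{i=1}^nH(T\mid\theta_i)\ge(n-1)H(T)-\gamma .
\end{equation}

\emph{Step 3: the two costs add.} Let $T^{(i)}$ be the list of words received by node $i$. Given $\theta_i$, their concatenation is a prefix-free encoding of $T^{(i)}$, so $B\ge\sum_iH(T^{(i)}\mid\theta_i)$. Since $H(S\mid T^{(i)},\theta_i)\le\mu$,
\begin{equation}\label{eq:recv}
H(T^{(i)}\mid\theta_i)=I(S;T^{(i)}\mid\theta_i)+H(T^{(i)}\mid S,\theta_i)\ge I(S;T\mid\theta_i)-\mu+H(T^{(i)}\mid S,\theta_i).
\end{equation}

Put $h_t=H(T_t\mid T_{<t},S)$ and $h_{t,i}=H(T_t\mid T_{<t},S,\theta_i)$, and let $i(t)$ be the receiver of the word $T_t$. We have $h_{t,i}=0$ for the sender, and $h_{t,i}\le h_t$ for each of the $n-2$ nodes that neither send nor receive this word. Hence
\[
h_{t,i(t)}\ge\sum_{i=1}^nh_{t,i}-(n-2)h_t .
\]
By the chain rule, and since conditioning reduces entropy,
\[
\sum_iH(T^{(i)}\mid S,\theta_i)\ge\sum_th_{t,i(t)}\ge\sum_iH(T\mid S,\theta_i)-(n-2)H(T\mid S).
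\]
Summing \eqref{eq:recv} over $i$ and using \eqref{eq:super}, we get
\begin{align*}
B&\ge\sum_iH(T\mid\theta_i)-(n-2)H(T\mid S)-n\mu\\
&\ge H(T)+(n-2)\,I(T;S)-n\mu-\gamma .
\end{align*}
By \eqref{eq:T}, $B\ge2(n-1)\ell-(5n-3)\mu-(3n-1)\gamma$, which implies \eqref{eq:lower}. \hfill$\square$

\end{document}
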